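# Kernel Contextual Bandits in Time Linear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the time needed to match the regret of kernel UCB in contextual bandits with a black-box kernel. With $C$ actions, horizon $T$ and effective dimension $d$, the EK-UCB algorithm of Zenati et al. (2022) takes $\tilde O(CTd^2)$ time and $\tilde O(Td)$ space. We obtain its regret bound in $\tilde O(CTd)$ time and $\tilde O(d^2+C)$ space, for every kernel and for adaptively chosen contexts. We also prove that $\Omega(CTd)$ kernel evaluations are necessary. For oblivious contexts, our algorithm lowers the regret from $d\sqrt T$ to the minimax order $\sqrt{dT}$, in time $\tilde O(CTd+Cd^3+d^{5/2}\sqrt T)$. This is again $\tilde O(CTd)$ once $T\ge\max\{d^2,d^3/C^2\}$.

## 1 Introduction

In a kernel contextual bandit, a learner repeatedly sees a context, picks one of $C$ actions, and receives a noisy reward whose mean lies in a reproducing kernel Hilbert space (RKHS). Exact methods take time cubic in the horizon $T$. Zenati et al. (2022) showed that an incremental Nyström dictionary of about $d$ points, where $d$ is the effective dimension, preserves the regret of kernel UCB at a cost of $d^2$ per action and round. They asked whether the smaller regret of SupKernelUCB (Valko et al., 2013) can also be obtained efficiently.

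We answer this question and remove a factor $d$ from the running time. Scoring an action then costs about as much as comparing it with the dictionary, and our lower bound shows that this comparison cannot be avoided in general.

Three computations in a Nyström bandit algorithm cost $d^2$: updating the covariance, measuring uncertainty inside the span of the dictionary, and measuring the distance to that span. The third is specific to kernels. It is a small difference $k(s,s)-K_Z(s)^\top K_{ZZ}^{-1}K_Z(s)$ of two large numbers, so a constant-factor sketch of the quadratic form says nothing about it.

We avoid computing this distance for most points. We compute it exactly for random linear combinations of about $d$ points at a time, which is enough to select anchor points, and we inspect the full action set only in a random fraction of the rounds. The estimator is a one-pass Newton iteration with a sampled Hessian. A matrix martingale argument shows that its pointwise confidence bounds have the same form as those of ridge regression.

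| Algorithm | Contexts | Regret | Space | Time |
|---|---|---|---|---|
| Kernel UCB | adaptive | $\sqrt T(B\sqrt{\lambda d}+d)$ | $T^2$ | $CT^3$ |
| EK-UCB | adaptive | $\sqrt T(B\sqrt{\lambda d}+d)$ | $Td$ | $CTd^2$ |
| **Corollary 4.1(i)** | adaptive | $\sqrt T(B\sqrt{\lambda d}+d)$ | $d^2$ | $CTd$ |
| SupKernelUCB | oblivious | $\sqrt T(B\sqrt{\lambda d}+\sqrt d)$ | $T^2$ | $CT^3$ |
| **Corollary 4.1(ii)** | oblivious | $\sqrt T(B\sqrt{\lambda d}+\sqrt d)$ | $d^2$ | $CTd+Cd^3+d^{5/2}\sqrt T$ |
| **Theorem 5.1** (lower bound) | oblivious | at most $T/12$ | any | $\Omega(CTd)$ |

*Table 1: Guarantees up to logarithmic factors. Here $B$ bounds the RKHS norm and $\lambda$ is the regularization. Space excludes $O(C)$ cells for the current actions.*

## 2 Related Work

Contextual kernel UCB goes back to Krause and Ong (2011) and Valko et al. (2013). The latter use the layered elimination of Auer (2002) and Chu et al. (2011), as we do. With $\lambda=B^{-2}$ this gives regret $\tilde O(\sqrt{dT})$, which is minimax optimal (Chu et al., 2011; Scarlett et al., 2017; Ma and Scarlett, 2026).

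Adaptive contexts are harder. For the linear kernel and polynomially many actions, Jin (2026) shows that the minimax regret is about $\min\{C,d\}^{1/4}\sqrt{dT}$, using algorithms that do not run in polynomial time. SquareCB attains $\sqrt{CdT}$ given an online regression oracle (Foster and Rakhlin, 2020). For adaptive contexts, our improvement concerns computation only.

Nyström methods for non-contextual bandits were developed by Calandriello et al. (2019, 2020), by Vakili et al. (2022), who reach near-optimal regret, and by Iwazaki (2026) for adversarial rewards. Like EK-UCB, they pay quadratically in the dictionary size for a variance or leverage score. With explicit features, Korda et al. (2015) use stochastic gradients, with guarantees under strong convexity, and Ash et al. (2022) approximate bonuses by random projections. We know of no earlier method for general kernels that keeps the regret of kernel UCB at a cost linear in $d$ per action.

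Several of our tools are borrowed:

- Online Newton steps are due to Hazan et al. (2007). Calandriello et al. (2017) combined them with online row sampling (Cohen et al., 2016).
- Our width sketch follows Kleinberg (1997) and Cherapanamjeri and Nelson (2020).
- Our search combines trace estimation (Avron and Toledo, 2011), dyadic heavy-hitter search (Cormode and Muthukrishnan, 2005) and precision sampling (Andoni et al., 2011).
- Uniform thinning before computing leverage scores appears in Rudi et al. (2018).

Kernel query lower bounds for batch learning were proved by Cesa-Bianchi et al. (2015) and Fernández et al. (2019). Our hard instance adapts the hidden clusters of the latter paper. The additional point is that finding just one good action per round already costs $\Omega(d)$ for each of the $C$ actions.

## 3 Warm-up: Dictionaries with Cheap Queries

This section sets up the problem and the data structure behind the algorithm.

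**Notations.** A *state* is a context-action pair $s=(x,a)$. We write $\|v\|_H^2=\langle v,Hv\rangle$ and use $\preceq$ for the positive semi-definite order. The symbols $\tilde O$ and $\lesssim$ hide constants and powers of $\log(CTd/\delta)$, where $\delta\in(0,1)$ is the failure probability.

### 3.1 Setup

The action set $\mathcal A$ has $C\ge2$ elements, and $T\ge2$. The kernel is $k(s,s')=\langle\phi(s),\phi(s')\rangle$, with features in a Hilbert space $\mathcal H$ and $k(s,s)\le\kappa^2$. Rewards are
$$r_t=f(x_t,a_t)+\varepsilon_t,\qquad f(s)=\langle\theta^*,\phi(s)\rangle,\qquad |f|\le1,\qquad\|\theta^*\|\le B,$$
with $B>0$ known. The noise is i.i.d., centered, 1-subGaussian and independent of the past. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_af(x_t,a)-f(x_t,a_t)\Big).$$
Contexts are *adaptive* if they may depend on past contexts, actions and rewards. They are *oblivious* if the whole sequence is independent of the noise and of the learner's coins.

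We fix $\lambda>0$ and assume that we know $d\ge1$ such that, for every context sequence the environment can produce,
$$\max_{a'_1,\dots,a'_T}\ \log\det\Big(I+\frac1\lambda\sum_{t=1}^T\phi(x_t,a'_t)\otimes\phi(x_t,a'_t)\Big)\le d.\tag{1}$$
Let $K$ be the kernel matrix of these $T$ states and $d_{\rm eff}=\operatorname{Tr}K(K+\lambda I)^{-1}$. The log-determinant lies between $d_{\rm eff}$ and $d_{\rm eff}\log(e+eT\kappa^2/\lambda)$ (Jézéquel et al., 2019; Zenati et al., 2022, Proposition 3.1 and Appendix D). Zenati et al. state their bounds for the states their algorithm plays. Condition (1) is the version that does not depend on the algorithm.

The kernel is accessed only through evaluations. An evaluation, an exact arithmetic operation and a uniform or Gaussian draw each cost one unit of time. A state occupies one memory cell. Throughout,
$$\iota=\lceil10\log(2CT/\delta)\rceil,\quad q=6\iota,\quad M=\iota\lceil12qd\rceil,\quad m=2M,\quad L=\lceil\log_4T\rceil.$$
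In particular $m=\tilde O(d)$.

### 3.2 Weighted dictionaries

A *dictionary* is a list $Z$ of states together with an operator $H$ on $\mathcal H$. Initially $Z$ is empty and $H=\lambda I$. Let $P$ be the orthogonal projection onto the span of the features in $Z$. The *score* and *width* of a state are
$$\tau(s)=\|\phi(s)\|_{H^{-1}}^2,\qquad\sigma(s)=\|P\phi(s)\|_{H^{-1}}.$$
There are two updates.

- **Insert**$(s)$ appends $s$ to $Z$, unless $\phi(s)$ is already in the span.
- **Boost**$(s)$, for $\phi(s)\ne0$, inserts $s$ and adds $D=\phi(s)\otimes\phi(s)/(q\tau(s))$ to $H$.

Insertions do not change scores. A boost has $D\preceq H/q$ and multiplies $\det(H/\lambda)$ by $1+1/q$. Since $H-\lambda I$ is supported on the range of $P$,
$$\tau(s)=\sigma(s)^2+\lambda^{-1}\|(I-P)\phi(s)\|^2.\tag{2}$$

**Proposition 3.1.** *A dictionary of at most $m$ states can be stored in $O(m^2)$ space and updated in $O(m^2)$ time. It supports the following queries, where $v_i=\omega_i\tau(s_i)$ for given states $s_1,\dots,s_n$ and weights $\omega_i\ge0$.*

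- ***Width** returns $\hat\sigma(s)\in[\sigma(s)/2,\sigma(s)]$ in time $\tilde O(m)$.*
- ***Sum**, for $n\le m$, returns a number in $[\sum_iv_i,\,2\sum_iv_i]$ in time $\tilde O(m^2)$.*
- ***List** returns all $i$ with $v_i\ge1$, with their exact values, in time $\tilde O\big(nm+m^2+m^2\sum_i\min\{1,v_i\}\big)$.*

*Outside an initialization event of probability $e^{-\iota}$, each call to Width or Sum fails with probability at most $e^{-\iota}$, conditionally on the past. List makes at most $2n$ calls to Sum and meets its guarantee if none of them fails.*

The next lemma bounds the number of boosts. It allows adaptive data, because its proof does not require $H$ to approximate a covariance operator spectrally.

**Lemma 3.1.** *Let $(\mathcal G_j)$ be a filtration. At step $j\le T$, a dictionary receives at most one boost, with $\mathcal G_j$-measurable increment $D_j$ (zero if there is no boost). Suppose $\mathbb E[D_j\mid\mathcal G_{j-1}]\preceq F_j$, where $F_j$ is $\mathcal G_{j-1}$-measurable and of finite rank, and $\log\det(I+\lambda^{-1}\sum_jF_j)\le d$ almost surely. Then there are at most $M$ boosts with probability at least $1-e^{-\iota}$.*

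Both results are proved in Appendix B.

## 4 Fast Kernel Elimination

The algorithm, FK-Elim, keeps one dictionary for each *level* $\ell=1,\dots,L$ and one more called the *auditor*. We describe them in turn and assemble them in Algorithm 2. The lemmas and the proposition below refer to a run of that algorithm. They hold together on a *good event* of probability at least $1-\delta$. Proofs are in Appendix C.

### 4.1 Confidence bounds with a sampled Hessian

Level $\ell$ holds an estimate $\theta$, initially zero. It only receives samples of width greater than $2^{-\ell}$, and processes them in batches of $4^\ell$. During a batch, $H$ and $\theta$ are fixed, but the auditor may enlarge $Z$. For sample $i$, write $\phi_i=\phi(s_i)$ and $\tau_i=\tau(s_i)$, and let $P_i$ be the level's projection when the sample was played.

> **Algorithm 1: Update of a level on a complete batch $\mathcal B$**
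>
> 1. Cut $\mathcal B$ into consecutive groups of $m$ samples, the last possibly shorter. For each group $J$, call Sum to obtain an estimate $\hat S_J$ of $\sum_{i\in J}\tau_i$. Set $\hat S=\sum_J\hat S_J$ and $w=1/(2q\hat S)$.
> 2. Select one group $J$, with probability $\hat S_J/\hat S$. Draw independent uniforms $U_i\in(0,1)$ for $i\in J$, and call List with $v_i=\tau_i/(2\hat S_JU_i)$. If the output is nonempty, boost its first element.
> 3. Using the updated $H$, set $\theta\leftarrow\theta+2wH^{-1}g$, where $g=\sum_{i\in\mathcal B}(r_i-\langle\theta,\phi_i\rangle)P_i\phi_i$.

Every reward of the batch enters the gradient, while at most one state enters the Hessian.

**Lemma 4.1.** *On the good event, each level makes at most $M$ boosts and completes at most $32M$ batches.*

Define the confidence radius
$$\beta=\begin{cases}B\sqrt{6\lambda}+1&\text{for oblivious contexts,}\\B\sqrt{6\lambda}+7\sqrt M&\text{for adaptive contexts.}\end{cases}\tag{3}$$

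**Lemma 4.2.** *On the good event, when the action of any round $t$ is selected, every level satisfies*
$$|\langle\theta-\theta^*,P\phi(x_t,a)\rangle|\le\beta\,\sigma(x_t,a)\qquad\text{for all }a\in\mathcal A.$$

### 4.2 Learning with audited Nyström projections

Lemma 4.2 ignores the part of a feature outside the span. The auditor controls this part without using rewards. Let $\tau^0$ be its score at the start of round $t$. Let $s_t^*$ maximize $\tau^0$ among the states $(x_t,a)$, and put
$$\tau_t^*=\tau^0(s_t^*),\qquad\rho_t=\sqrt{\lambda\tau_t^*}.$$
Ties are always broken in a fixed order. Given an audit rate $p\in(0,1]$, the auditor boosts $s_t^*$ with probability $\pi_t=\min\{p,\tau_t^*\}$, and then inserts it in every level. Step 1 of Algorithm 2 does this while computing no score in most rounds.

Each level's span contains the auditor's span. By (2), every level therefore satisfies
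$$\|(I-P)\phi(x_t,a)\|\le\rho_t\qquad\text{for all }a\in\mathcal A.\tag{4}$$

**Lemma 4.3.** *On the good event, the auditor makes at most $M$ boosts, $\sum_t\pi_t\le4M$, and*
$$\sum_{t=1}^T\min\{1,B\rho_t\}\le\frac{4M}p+2B\sqrt{\lambda MT}.$$

### 4.3 Implementation and complexity analysis

Superscripts indicate the level.

> **Algorithm 2: FK-Elim**
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and draw a uniform $U_t\in(0,1)$. If $U_t\le p$, call List on the auditor with $v_a=\tau^0(x_t,a)/U_t$. If the output is nonempty, boost its largest element in the auditor and insert that state in every level.
> 2. Set $\mathcal A_1=\mathcal A$. For $\ell=1,\dots,L$:
>    - Compute $\hat\sigma^\ell(x_t,a)$ for $a\in\mathcal A_\ell$. If the maximum exceeds $2^{-\ell}$, play a maximizer and give the sample to level $\ell$ only. Run Algorithm 1 if this completes a batch, and end the round.
>    - Otherwise, with $\hat f_\ell(a)=\langle\theta^\ell,\phi(x_t,a)\rangle$, set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat f_\ell(a)\ge\max_{\mathcal A_\ell}\hat f_\ell-4\beta2^{-\ell}\}$.
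> 3. If no action has been played, play one from $\mathcal A_{L+1}$ and discard the reward.

Batches are processed in one pass and are never stored in full.

**Proposition 4.1.** *On the good event, FK-Elim takes $\tilde O(CTd+Cd^3+pTd^2)$ time and $\tilde O(d^2+C)$ space.*

These bounds can be made deterministic by switching to a fixed action when a budget is exceeded.

### 4.4 Regret analysis

**Theorem 4.1.** *Under the assumptions of Section 3.1, run FK-Elim with any $p\in(0,1]$ and the radius (3). With probability at least $1-\delta$,*
$$R_T\lesssim\begin{cases}\sqrt T\big(B\sqrt{\lambda d}+\sqrt d\big)+d/p&\text{for oblivious contexts,}\\\sqrt T\big(B\sqrt{\lambda d}+d\big)+d/p&\text{for adaptive contexts,}\end{cases}$$
*and the algorithm takes $\tilde O(CTd+Cd^3+pTd^2)$ time and $\tilde O(d^2+C)$ space.*

Taking $\delta=1/T$ gives the same regret bounds in expectation.

**Corollary 4.1.**

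*(i) For adaptive contexts, regret $\tilde O(\sqrt T(B\sqrt{\lambda d}+d))$ is attainable in time $\tilde O(CTd)$.*

*(ii) For oblivious contexts, regret $\tilde O(\sqrt T(B\sqrt{\lambda d}+\sqrt d))$ is attainable in time $\tilde O(CTd+Cd^3+d^{5/2}\sqrt T)$.*

For (i), take $p=1/d$ when $d\le\sqrt T$. For (ii), take $p=\sqrt{d/T}$ when $d\le T$. For larger $d$, a fixed action already meets the stated bound, since $R_T\le2T$.

A capacity condition removes the term $d^{5/2}\sqrt T$.

**Corollary 4.2.** *Let $\kappa=B=1$, $0<\alpha<1$ and $c\ge1$. Suppose that for all $n\ge1$ and $\mu>0$, the kernel matrix $K$ of any $n$ states satisfies $\operatorname{Tr}K(K+\mu I)^{-1}\le c(n/\mu)^\alpha$. For oblivious contexts and any $1\le N\le T^\alpha$, FK-Elim can be tuned so that, with probability at least $1-\delta$,*
$$R_T\lesssim TN^{\frac{\alpha-1}{2\alpha}}\qquad\text{in time}\qquad\tilde O\big(C(TN+N^3)\big).$$
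*The same holds for adaptive contexts if $N\le T^{\alpha/(1+\alpha)}$. The hidden factors depend on $c$ and $\alpha$.*

Zenati et al. obtain this regret in time $CTN^2$, and their trade-off ends at the rate $T^{(1+3\alpha)/(2+2\alpha)}$. For oblivious contexts, ours continues to $T^{(1+\alpha)/2}$ at $N=T^\alpha$, and the time is $\tilde O(CTN)$ throughout when $\alpha\le1/2$. A Matérn kernel of smoothness $\nu$ in dimension $d_0$ corresponds to $\alpha=d_0/(2\nu+d_0)$. The exponent $(1+\alpha)/2$ is then that of the lower bound of Scarlett et al. (2017).

## 5 A Matching Lower Bound

**Theorem 5.1.** *Let $C\ge2$, let $N$ be a positive multiple of $20$, and let $\Delta\in(0,1]$. There is a distribution over noiseless instances with fixed contexts, kernel rank at most $N$, $\kappa=1$, $|f|\le\Delta$ and $\|\theta^*\|\le\Delta\sqrt N$, on which every randomized algorithm satisfies*
$$\mathbb ER_T\ge\Delta\Big(\frac T6-\frac{50\,\mathbb EQ}{CN}\Big),$$
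*where $Q$ is its number of kernel evaluations. An algorithm with expected regret at most $\Delta T/12$ on all these instances therefore has $\mathbb EQ\ge CTN/600$ on one of them.*

The proof is in Appendix D. With $\lambda=1$, condition (1) holds for $d=N\log(1+T)$. Suppose $T$ exceeds $N^2$ by a sufficiently large polylogarithmic factor. The regret in Corollary 4.1(i) is then below $\Delta T/12$ for $\Delta=1$ and $B=\sqrt N$. The regret in (ii) is below $\Delta T/12$ for $\Delta=N^{-1/2}$ and $B=1$. Up to logarithms, neither guarantee can be obtained in time less than $CTd$.

## 6 Discussions

In the range where the regret bound of EK-UCB is informative, the worst-case time needed to attain it is $CTd$ up to logarithmic factors. The lower bound concerns black-box kernels, and particular kernels may allow faster methods. Our results are theoretical: they assume exact arithmetic, and the logarithmic factors are large.

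Zenati et al. also let $C$ count the evaluations made by an optimizer over a large action set. FK-Elim accesses $\mathcal A$ only by maximizing a width estimate, a prediction or, in audited rounds, a score. If the sampled sketch rows are shared across the actions of a round, these are fixed functions costing $\tilde O(d)$, $\tilde O(d)$ and $\tilde O(d^2)$ per evaluation, including the test of membership in $\mathcal A_\ell$. Given an optimizer for these objectives that uses $C$ evaluations, Corollary 4.1(i) holds with $|\mathcal A|$ appearing only in logarithms. We make no claim for infinite action sets without discretization.

We leave open whether the terms $Cd^3$ and $d^{5/2}\sqrt T$ in Corollary 4.1(ii) are necessary.

---

# Appendix

Appendix A collects notation. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A List of notations

For a fixed level, $i$ indexes samples and $j$ indexes batches.

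- $\mathcal B_j$ is the $j$-th batch, and $w_j,\hat S_j,g_j$ are its quantities in Algorithm 1.
- $H_j,\theta_j,\Pi_j$ are the operator, estimate and projection just after batch $j$, with $H_0=\lambda I$, $\theta_0=0$ and $\Pi_0=0$.
- $D_j=H_j-H_{j-1}$, $\ S_j=\sum_{i\in\mathcal B_j}\tau_i$, and $F_j=w_j\sum_{i\in\mathcal B_j}\phi_i\otimes\phi_i$.
- $\mathcal G_{j-1}$ is the whole history just before step 2 of Algorithm 1 is run on batch $j$. It contains that batch's states and rewards, and $w_j$.

If batch $j$ is never completed, we set $D_j=F_j=0$, keep $H_j,\theta_j,\Pi_j$ unchanged, and let $\mathcal G_{j-1}$ be the final history. Sums over batches run over completed ones.

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

**Representation.** Use the Gram–Schmidt basis of the features in $Z$, and let $K_Z(s)$ be the vector of kernel values between $s$ and $Z$. We store a matrix $W$ such that $z(s)=WK_Z(s)$ is the coordinate vector of $P\phi(s)$. We also store a square matrix $A$ such that $A^\top A$ represents $H^{-1}$ on the span. Thus $\sigma(s)=\|AWK_Z(s)\|$.

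To insert $s$, compute $z=z(s)$ and $\varrho^2=k(s,s)-\|z\|^2$. If $\varrho>0$, set
$$W\leftarrow\begin{pmatrix}W&0\\-z^\top W/\varrho&1/\varrho\end{pmatrix},\qquad A\leftarrow\begin{pmatrix}A&0\\0&\lambda^{-1/2}\end{pmatrix}.$$
To boost $s$, insert it and compute $y=Az(s)$, so that $\|y\|^2=\tau(s)$. Then set
$$A\leftarrow\Big(I-\big(1-(1+1/q)^{-1/2}\big)\frac{yy^\top}{\|y\|^2}\Big)A.$$
Each step costs $O(m^2)$. After padding with zeros, each changes $AW$ by an explicit rank-one matrix.

**Width.** At initialization, draw a standard Gaussian matrix $G$ with $m$ columns and $O(m+\iota)=O(m)$ rows. Maintain $GAW$ through the rank-one changes, at cost $O(m^2)$ each.

Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the VC uniform convergence theorem, with probability $1-e^{-\iota}$ the fraction of rows of $G$ in every halfspace is within $0.02$ of its Gaussian measure. A standard normal $\eta$ has $\Pr(|\eta|<1/2)<0.39$ and $\Pr(|\eta|>1)<0.32$. Hence, simultaneously for all $y$, at most $43\%$ of the entries of $Gy$ have modulus below $\|y\|/2$, and at most $43\%$ have modulus above $\|y\|$.

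To answer a query, compute $O(\iota)$ entries of $GAWK_Z(s)$ at fresh uniformly random positions, and return the median of their moduli. Hoeffding's inequality gives the guarantee.

**Sum.** Draw independent standard normals $\eta_i$ and let $\psi=\sum_i\eta_i\sqrt{\omega_i}\phi(s_i)$. The coordinates of $P\psi$ are $z=W\sum_i\eta_i\sqrt{\omega_i}K_Z(s_i)$, and $\|\psi\|^2$ takes $n^2\le m^2$ kernel evaluations. Therefore
$$\|\psi\|_{H^{-1}}^2=\|Az\|^2+(\|\psi\|^2-\|z\|^2)/\lambda$$
is computed exactly in $O(m^2)$ time. It is a nonnegative combination of independent $\chi_1^2$ variables, with coefficients summing to $\sum_iv_i$. By Bernstein's inequality, the mean of $O(\iota)$ copies is within a factor $1\pm1/3$ of this sum with probability $1-e^{-\iota}$. Return $3/2$ times the mean.

**List.** Split the states into $\lceil n/m\rceil$ groups of size at most $m$. Call Sum on each group, and discard it if the answer is below $1$. Otherwise halve it and recurse. Evaluate surviving singletons exactly, at cost $O(m^2)$ each.

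No index with $v_i\ge1$ is discarded. A surviving group has $\sum v_i\ge1/2$, and hence $\sum\min\{1,v_i\}\ge1/2$. Groups at one depth are disjoint, so at most $2\sum_{i\le n}\min\{1,v_i\}$ of them survive. There are $O(\log m)$ depths, which gives the time bound. The recursion forest has at most $2n$ nodes. ∎

### B.2 Proof of Lemma 3.1

Let $V_j=\lambda I+\sum_{i\le j}F_i$, which is $\mathcal G_{j-1}$-measurable. Applying $1-x\le-\log x$ to eigenvalues gives
$$\sum_j\operatorname{Tr}(V_j^{-1}F_j)\le\sum_j\big(\log\det(V_j/\lambda)-\log\det(V_{j-1}/\lambda)\big)\le d.$$
Fix a stopping time $\nu$. Let $n$ be the number of boosts after $\nu$, and let $D=\sum_{j>\nu}D_j$. The operator $H_\nu$ of the dictionary at time $\nu$ dominates $\lambda I$, so
$$\frac n{2q}\le n\log(1+1/q)=\log\det\big(I+H_\nu^{-1/2}DH_\nu^{-1/2}\big)\le\log\det(I+D/\lambda).$$
By monotonicity and concavity of $\log\det$,
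$$\log\det(I+D/\lambda)\le\log\det\frac{V_T+D}\lambda\le d+\operatorname{Tr}(V_T^{-1}D)\le d+\sum_{j>\nu}\operatorname{Tr}(V_j^{-1}D_j).$$
Given $\mathcal G_\nu$, the last sum has expectation at most $d$. Thus $\mathbb E[n\mid\mathcal G_\nu]\le4qd$, and $\Pr(n\ge\lceil12qd\rceil\mid\mathcal G_\nu)\le1/3$.

Apply this at time $0$ and whenever the number of boosts reaches a multiple of $\lceil12qd\rceil$. The number reaches $M$ with probability at most $3^{-\iota}$. ∎

## C Proofs of Section 4

### C.1 Conventions and tools

We analyze an ideal run. In it, any incorrect answer of Width or Sum is replaced by the exact value, and dictionaries that outgrow $m$ states continue with exact answers. These corrections do not use rewards. The real and ideal runs agree if no call fails and no dictionary receives more than $M$ boosts. Indeed, a level contains only its own boosted states and the auditor's, which are at most $2M=m$ in total.

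Including failed calls, we exclude fewer than $30CT^2$ events, each of probability at most $2Te^{-\iota}$. Their total probability is at most $\delta$. The good event is the complement of their union.

**Lemma C.1.** *Let $X_j$ be adapted $n\times n$ matrices with $0\preceq X_j\preceq cI$, and let $\bar X_j$ be their conditional means given the past.*

*(i) With probability at least $1-ne^{-\iota}$, $\ \sum_{i\le j}(X_i-2\bar X_i)\preceq c\iota I$ for all $j$.*

*(ii) If $n=1$, then with probability at least $1-e^{-\iota}$, $\ \sum_{i\le j}\bar X_i\le2\sum_{i\le j}X_i+2c\iota$ for all $j$.*

*Proof.* Rescale to $c=1$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we have conditionally $\log\mathbb Ee^{X_j}\preceq(e-1)\bar X_j$. By Lieb's theorem, $\operatorname{Tr}\exp\sum_{i\le j}(X_i-(e-1)\bar X_i)$ is then a supermartingale starting at $n$ (Tropp, 2011, Section 2). Ville's inequality gives (i). For (ii), use the supermartingale $\exp\sum_{i\le j}((1-e^{-1})\bar X_i-X_i)$. ∎

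We also use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $y_i$ be predictable vectors and $\xi_i$ conditionally 1-subGaussian, and put $V_n=I+\sum_{i\le n}y_i\otimes y_i$. With probability at least $1-e^{-\iota}$, for all $n$,
$$\Big\|\sum_{i\le n}\xi_iy_i\Big\|_{V_n^{-1}}^2\le\log\det V_n+2\iota.\tag{5}$$
This applies to $T$ vectors in $\mathcal H$, because their Gram–Schmidt coordinates are predictable vectors in $\mathbb R^T$.

### C.2 Proof of Lemma 4.1

Fix a level $\ell$. Each of its samples has $\tau_i\ge\hat\sigma(s_i)^2>4^{-\ell}$. Hence
$$S_j\ge1,\qquad w_j\le w_jS_j\le\frac1{2q}.\tag{6}$$
Given $\mathcal G_{j-1}$, a sample $i$ in group $J$ is boosted with probability
$$p_i=\frac{\hat S_J}{\hat S_j}\cdot\frac{\tau_i}{2\hat S_J}\prod_{i'\in J,\ i'<i}\Big(1-\frac{\tau_{i'}}{2\hat S_J}\Big).$$
The product lies in $[1/2,1]$, since $\sum_{i'\in J}\tau_{i'}\le\hat S_J$. Thus
$$\frac{w_j}2\le\frac{p_i}{q\tau_i}\le w_j,\qquad\text{and so}\qquad\mathbb E[D_j\mid\mathcal G_{j-1}]\preceq F_j.\tag{7}$$
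The samples come from distinct rounds and $w_j\le1$. By (1) and Lemma 3.1, there are at most $M$ boosts.

Each batch produces a boost with conditional probability at least $S_j/(4\hat S_j)\ge1/8$. By Lemma C.1(ii), the number of batches is at most $8(2M+2\iota)\le32M$. ∎

### C.3 Proof of Lemma 4.2

Fix a level.

**Step 1: Projection bias.** Put $b_i=\langle\theta^*,(I-P_i)\phi_i\rangle$. We claim that
$$\sum_jw_j\sum_{i\in\mathcal B_j}b_i^2\le\lambda B^2.\tag{8}$$
Let $X_j=b_i^2/(q\tau_i)$ if batch $j$ boosts sample $i$, and let $X_j=0$ if it boosts nothing.

For a boosted sample, $\phi_i$ lies in the range of $\Pi_j$, and $\Pi_{j-1}\preceq P_i\preceq\Pi_j$. So $(I-P_i)\phi_i$ lies in the range of $\Pi_j-\Pi_{j-1}$. By (2), its squared norm is at most $\lambda\tau_i$. Therefore
$$X_j\le\frac\lambda q\|(\Pi_j-\Pi_{j-1})\theta^*\|^2.$$
These ranges are mutually orthogonal, so $\sum_jX_j\le\lambda B^2/q$ on every run.

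By (7), $\bar X_j\ge\frac12w_j\sum_{i\in\mathcal B_j}b_i^2$. Lemma C.1(ii) with $c=\lambda B^2/q$ bounds the left side of (8) by $4(1+\iota)\lambda B^2/q\le\lambda B^2$.

**Step 2: An energy inequality.** Hold the realized states, projections, weights and boosts fixed. Step 3 of Algorithm 1 is then linear in the rewards. Thus $\theta_j=\Theta_jr$ for a $\mathcal G_j$-measurable linear map $\Theta_j:\mathbb R^T\to\mathcal H$, whose range lies in that of $\Pi_j$. Coordinates index the level's samples, and unused coordinates are mapped to zero.

Apply this map to arbitrary responses $r_i=\langle\vartheta,\phi_i\rangle+\xi_i$, with $\vartheta\in\mathcal H$ and $\xi\in\mathbb R^T$. Set $e_j=\Theta_jr-\vartheta$. For $i\in\mathcal B_j$, set
$$u_i=\langle e_{j-1},\phi_i\rangle,\qquad b_i^\vartheta=\langle\vartheta,(I-P_i)\phi_i\rangle,$$
and let $\zeta_j=\sum_{i\in\mathcal B_j}\xi_iP_i\phi_i$. The gradient is $g_j=\sum_i(\xi_i-u_i)P_i\phi_i$. Since $(I-P_i)e_{j-1}=-(I-P_i)\vartheta$, we have $\langle e_{j-1},P_i\phi_i\rangle=u_i+b_i^\vartheta$.

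Expanding $e_j=e_{j-1}+2w_jH_j^{-1}g_j$ gives
$$\|e_j\|_{H_j}^2=\|e_{j-1}\|_{H_{j-1}}^2+\langle e_{j-1},D_je_{j-1}\rangle+4w_j\sum_i(u_i+b_i^\vartheta)(\xi_i-u_i)+4w_j^2\|g_j\|_{H_j^{-1}}^2.$$
By (2), $\|P_i\phi_i\|_{H_{j-1}^{-1}}^2\le\tau_i$. Cauchy–Schwarz then yields
$$\|g_j\|_{H_j^{-1}}^2\le2\|\zeta_j\|_{H_{j-1}^{-1}}^2+2S_j\sum_iu_i^2.$$
Also $8w_jS_j\le1$ by (6), and $\langle e_{j-1},F_je_{j-1}\rangle=w_j\sum_iu_i^2$. Consequently
$$\|e_j\|_{H_j}^2\le\|e_{j-1}\|_{H_{j-1}}^2+\langle e_{j-1},(D_j-2F_j)e_{j-1}\rangle+\Gamma_j,\tag{9}$$
where
$$\Gamma_j=w_j\sum_{i\in\mathcal B_j}\Big(4(u_i+b_i^\vartheta)\xi_i-4b_i^\vartheta u_i-u_i^2\Big)+8w_j^2\|\zeta_j\|_{H_{j-1}^{-1}}^2.$$
This holds deterministically, for all $\vartheta$ and $\xi$ at once.

**Step 3: Stability under Hessian sampling.** Let $E_j:\mathbb R^n\to\mathcal H$ be $\mathcal G_j$-measurable linear maps, and let $\Lambda>0$ be a constant. We claim that, outside an event of probability $ne^{-\iota}$, the inequalities
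$$E_j^*H_jE_j\preceq5\Lambda I+\sum_{h\le j}E_{h-1}^*(D_h-2F_h)E_{h-1}\qquad\text{for all }j\ge0\tag{10}$$
imply $E_j^*H_jE_j\preceq6\Lambda I$ for all $j$.

Define
$$X_j=\mathbf 1\{E_{j-1}^*H_{j-1}E_{j-1}\preceq6\Lambda I\}\ E_{j-1}^*D_jE_{j-1}.$$
Since $D_j\preceq H_{j-1}/q$ and $q=6\iota$, we have $0\preceq X_j\preceq(\Lambda/\iota)I$. Lemma C.1(i) gives $\sum_{h\le j}(X_h-2\bar X_h)\preceq\Lambda I$ for all $j$.

Suppose the conclusion holds before index $j$. All the indicators up to $X_j$ then equal one, and by (7) the sum in (10) is at most $\Lambda I$. The claim follows by induction.

**Step 4: The signal.** Let $\xi$ now denote the level's actual noise vector. Then
$$\theta_j-\theta^*=e_j^{\rm sig}+\Theta_j\xi,$$
where $e_j^{\rm sig}$ is the error of Step 2 for $\vartheta=\theta^*$ and zero noise.

For this error, $-4b_iu_i-u_i^2\le4b_i^2$. By (8), every partial sum of the $\Gamma_j$ is at most $4\lambda B^2$. Also $\|e_0^{\rm sig}\|_{H_0}^2\le\lambda B^2$. Summing (9) and applying Step 3 with $n=1$ and $\Lambda=\lambda B^2$ gives
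$$\|e_j^{\rm sig}\|_{H_j}\le B\sqrt{6\lambda}.\tag{11}$$

**Step 5: The noise, for oblivious contexts.** Take $\vartheta=0$ and an arbitrary $\xi\in\mathbb R^T$ in Step 2. We have $4u_i\xi_i-u_i^2\le4\xi_i^2$ and $\|\zeta_j\|_{H_{j-1}^{-1}}^2\le S_j\sum_i\xi_i^2$. By (6),
$$\Gamma_j\le5w_j\sum_{i\in\mathcal B_j}\xi_i^2\le\frac5{2q}\sum_{i\in\mathcal B_j}\xi_i^2.$$
As $\xi$ is arbitrary, summing (9) gives (10) with $E_j=\Theta_j$, $n=T$ and $\Lambda=1/(2q)$. Hence
$$\Theta_j^*H_j\Theta_j\preceq\frac3qI=\frac1{2\iota}I.\tag{12}$$

Give each dictionary its own stream of coins. Give each level its own i.i.d. noise sequence, consumed when it receives samples, and use one further sequence for discarded rewards. This does not change the law of the run.

Condition on the contexts, all coins, and the noise sequences of the levels below $\ell$. The auditor uses no rewards, so it is determined. The lower levels do not depend on level $\ell$ or on higher levels. By induction on $t$ they are determined too, and so are the rounds that reach level $\ell$ and their sets $\mathcal A_\ell$. Level $\ell$ selects samples, weights and boosts without looking at its own rewards. Thus in each round its $P$, $H_j$ and $\Theta_j$ are determined, while its noise vector $\xi$ is still i.i.d.

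For $s=(x_t,a)$, with probability at least $1-2e^{-\iota}$,
$$|\langle\Theta_j\xi,P\phi(s)\rangle|\le\sqrt{2\iota}\,\|\Theta_j^*P\phi(s)\|\le\sqrt{2\iota}\,\|H_j^{1/2}\Theta_j\|\,\sigma(s).$$
By (12), this is at most $\sigma(s)$. Together with (11), this proves the oblivious case.

**Step 6: The noise, for adaptive contexts.** Take $\vartheta=0$ and the actual noise in Step 2. The weight $w_j$ may depend on the noise of batch $j$, so we bound the unweighted sums first.

Both $e_{j-1}$ and $H_{j-1}$ are determined when the batch starts. Thus $u_i$ and $y_i=H_{j-1}^{-1/2}P_i\phi_i$ are determined before $\xi_i$ is drawn. Within the batch, $\exp\sum_i(u_i\xi_i/2-u_i^2/8)$ is a supermartingale. So with probability $1-e^{-\iota}$,
$$\sum_{i\in\mathcal B_j}(4u_i\xi_i-u_i^2)\le8\iota.$$
Moreover $\sum_i\|y_i\|^2\le S_j$. By (5) and $S_j\ge1$, with probability $1-e^{-\iota}$,
$$\|\zeta_j\|_{H_{j-1}^{-1}}^2\le(1+S_j)(S_j+2\iota)\le6\iota S_j^2.$$
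With (6), these bounds give $\Gamma_j\le4\iota/q+12\iota/q^2\le1$.

By Lemma 4.1, the partial sums of the $\Gamma_j$ are at most $32M$. Step 3 with $n=1$ and $\Lambda=7M$ yields $\|\Theta_j\xi\|_{H_j}\le\sqrt{42M}\le7\sqrt M$. With (11), we obtain $\|\theta_j-\theta^*\|_{H_j}\le\beta$. Cauchy–Schwarz finishes the proof. ∎

### C.4 Proof of Lemma 4.3

Condition on the history up to and including $x_t$. Step 1 of Algorithm 2 boosts a state exactly when $U_t\le\min\{p,\tau_t^*\}$, and that state is $s_t^*$. The expected increment is zero if $\tau_t^*=0$. Otherwise it is
$$\frac{\pi_t}{q\tau_t^*}\,\phi(s_t^*)\otimes\phi(s_t^*)\preceq\phi(s_t^*)\otimes\phi(s_t^*).$$
By (1) and Lemma 3.1, there are at most $M$ boosts. Lemma C.1(ii) then gives $\sum_t\pi_t\le2M+2\iota\le4M$.

Consequently at most $4M/p$ rounds have $\tau_t^*>p$. In the other rounds $\rho_t=\sqrt{\lambda\pi_t}$, so by Cauchy–Schwarz
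$$\sum_{t:\ \tau_t^*\le p}\rho_t\le2\sqrt{\lambda MT}.\tag{13}$$
Adding the two contributions proves the lemma. ∎

### C.5 Proof of Proposition 4.1

**One-pass implementation.** Scores are constant during a batch, so $\hat S_J$ can be computed as soon as group $J$ is full. We keep the current group and one stored group. A finished group replaces the stored one with probability $\hat S_J$ divided by the running total of the estimates in its batch. The stored group is not used before the batch ends, and at that point it has the law required by Algorithm 1.

For the gradient, accumulate $\sum_i(r_i-\langle\theta,\phi_i\rangle)K_Z(s_i)$ at cost $O(m)$ per sample. Before each insertion and at the end of the batch, multiply this vector by $W$, add the result to the coordinates of $g$, and reset it. The Newton step applies $A^\top A$ to these coordinates. Multiplying the coordinates of $\theta$ by $W^\top$ gives its kernel expansion, so each prediction costs $O(m)$. The total space is $O(Lm^2+C)$.

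**Time outside List.** Widths, predictions and accumulation cost $\tilde O(CTm)$. There are $O(LM)$ dictionary updates and batches, each costing $\tilde O(m^2)$. There are at most $T/m+O(LM)$ groups, each costing $\tilde O(m^2)$. The total is $\tilde O(CTd+d^3)$.

**Time inside List.** Let $U$ be uniform, $y\ge0$, $p'\in(0,1]$ and $\pi=\min\{p',y\}$. Then
$$\mathbb E\big[\mathbf 1\{U\le p'\}\min\{1,y/U\}\big]=\pi\big(1+\log(p'/\pi)\big)\le\pi(1+\log T)+1/T,\tag{14}$$
where the middle term is read as $0$ if $\pi=0$.

In Algorithm 1, the numbers $\tau_i/(2\hat S_J)$ sum to at most $1/2$ in each call. Apply (14) with $p'=1$, and Lemma C.1(i) to the successive draws $U_i$. The sum of $\min\{1,v_i\}$ over all these calls is $\tilde O(M)$. Their total cost is therefore $\tilde O(d^3)$.

By Lemma C.1(i), there are at most $2pT+\iota$ audits. The audit in round $t$ costs $\tilde O(Cm+m^2+Cm^2Y_t)$, where
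$$Y_t=\mathbf 1\{U_t\le p\}\min\{1,\tau_t^*/U_t\}.$$
By (14), Lemma 4.3 and Lemma C.1(i), $\sum_tY_t=\tilde O(M)$. The audits thus cost $\tilde O(CTd+pTd^2+Cd^3)$ in total. ∎

### C.6 Proof of Theorem 4.1

Work on the good event, fix a round $t$, and write $f(a)=f(x_t,a)$.

**Step 1: Instantaneous regret.** Suppose level $\ell$ performs an elimination. Then $\sigma^\ell(x_t,a)\le2\cdot2^{-\ell}$ on $\mathcal A_\ell$. By Lemma 4.2 and (4),
$$|\hat f_\ell(a)-f(a)|\le2\beta2^{-\ell}+B\rho_t\qquad\text{for all }a\in\mathcal A_\ell.$$
Let $f_\ell^*=\max_{\mathcal A_\ell}f$. If a best action of $\mathcal A_\ell$ is eliminated, the surviving maximizer of $\hat f_\ell$ beats its estimate by more than $4\beta2^{-\ell}$. In all cases, therefore,
$$f_{\ell+1}^*\ge f_\ell^*-2B\rho_t.$$
Moreover, every $a\in\mathcal A_{\ell+1}$ satisfies $f(a)\ge f_\ell^*-8\beta2^{-\ell}-2B\rho_t$.

An action played from $\mathcal A_\ell$ with $2\le\ell\le L+1$ thus has regret at most $16\beta2^{-\ell}+2LB\rho_t$. The regret of a round is also at most $2\le8\beta$. Hence, for every $1\le\ell\le L+1$, it is at most
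$$16\beta2^{-\ell}+2L\min\{1,B\rho_t\}.$$

**Step 2: Summation.** Let $T_\ell$ count the rounds that end at level $\ell$, where $\ell=L+1$ stands for step 3 of Algorithm 2. By Lemma 4.1, $T_\ell\le33M4^\ell$ for $\ell\le L$. The same holds for $\ell=L+1$ because $T\le4^L$. Thus $2^{-\ell}T_\ell\le\sqrt{33MT_\ell}$, and Cauchy–Schwarz gives
$$R_T\le16\beta\sqrt{33M(L+1)T}+2L\sum_t\min\{1,B\rho_t\}.\tag{15}$$
Substituting (3), Lemma 4.3 and $M=\tilde O(d)$ proves both regret bounds. Proposition 4.1 gives the complexity. ∎

### C.7 Proof of Corollary 4.2

For any $n$ states,
$$\log\det(I+K/\mu)=\int_\mu^\infty\operatorname{Tr}K(K+uI)^{-1}\,\frac{du}u\le\frac c\alpha\Big(\frac n\mu\Big)^\alpha.\tag{16}$$
Choose $\lambda=TN^{-1/\alpha}\ge1$, $d=cN/\alpha$ and $p=\max\{1/N,N/T\}$. Then (1) holds, and the time is $\tilde O(C(TN+N^3))$.

Put $\gamma=(1-\alpha)/(2\alpha)$. For oblivious contexts, both the first term of (15) and the sum (13) are $\tilde O(\sqrt{\lambda NT})=\tilde O(TN^{-\gamma})$. Adaptive contexts add $\tilde O(N\sqrt T)$, and $N\sqrt T\le TN^{-\gamma}$ when $N\le T^{\alpha/(1+\alpha)}$.

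It remains to treat the rounds with $\tau_t^*>p$. In each of them the auditor boosts with probability $p$, and $\rho_t\le\kappa=1$. By Lemma C.1(ii),
$$p\sum_{t:\ \tau_t^*>p}\rho_t\le2\sum_{t:\ \text{the auditor boosts}}\rho_t+2\iota.\tag{17}$$

Suppose $n$ boosts of the auditor have $\rho_t\ge\epsilon>0$. Add only their increments to $\lambda I$, in chronological order. The resulting operator stays below the auditor's, so each increment multiplies its determinant by at least $1+1/q$. Each increment is also at most $\lambda\epsilon^{-2}\phi(s_t^*)\otimes\phi(s_t^*)$. By (16),
$$\frac n{2q}\le\frac c\alpha\Big(\frac n{\epsilon^2}\Big)^\alpha,\qquad\text{so}\qquad\epsilon\lesssim n^{-\gamma}.$$
The $n$-th largest $\rho_t$ among the boosts is therefore $\tilde O(n^{-\gamma})$. There are at most $M=\tilde O(N)$ boosts, so the right side of (17) is $\tilde O(1+N^{1-\gamma})$.

Finally, $N^{1-\gamma}/p\le TN^{-\gamma}$. Also $1/p\le N\le TN^{-\gamma}$, because $N^{1+\gamma}\le T^{(1+\alpha)/2}\le T$. Substituting in (15) proves the corollary. ∎

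## D Proof of Theorem 5.1

**Step 1: The instances.** Let $n=N/2$, $h=n/10$ and $x_t=t$. There are $n$ good labels and $n$ bad labels. Each of the $CT$ states receives an independent label. A given good label has probability $1/(Cn)$, and a given bad label has probability $(1-1/C)/n$.

The feature of a state is the basis vector of $\mathbb R^N$ indexed by its label. A kernel query therefore tests whether two labels are equal. Let $\theta^*$ equal $\Delta$ on the good coordinates and $0$ on the others. The stated bounds on the rank and norms hold.

We allow the algorithm to query any two states at any time. We condition on its coins, and assume that $\mathbb EQ<\infty$ and that it never queries a state against itself.

**Step 2: An enriched transcript.** We add the label of a state to the transcript, and call the state *exposed*, as soon as one of the following happens:

- (a) it is played;
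- (b) it takes part in a query answered $1$;
- (c) it has taken part in $h$ queries answered $0$.

Exposures of types (a) and (c) are made one at a time. This transcript determines everything the algorithm sees.

Given the transcript, the unexposed labels follow the prior conditioned on the inequalities from queries answered $0$. An unexposed state is subject to at most $h$ such inequalities. Condition further on all the other labels. Its label then follows the prior with at most $h$ values removed, and those values have total mass at most $h/n=1/10$. So it equals any specified good label with probability at most $10/(9Cn)$, and it is good with probability at most $10/(9C)$.

**Step 3: Counting good states.** There are at most $T+2Q/h$ exposures of types (a) and (c). Each reveals a good state with conditional probability at most $10/(9C)$.

Now consider a query involving an unexposed state. Conditioning on the other state's label shows that the two share a good label with probability at most $10/(9Cn)$. If they do, at most two good states are exposed. The expected number of exposed good states is therefore at most
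$$\frac{10}{9C}\Big(T+\frac{20\,\mathbb EQ}n+\frac{2\,\mathbb EQ}n\Big)\le\frac{10T}{9C}+\frac{50\,\mathbb EQ}{CN}.$$

Played states are distinct and exposed, so this also bounds the expected number of good plays. A round contains a good action with probability $1-(1-1/C)^C$. Hence
$$\frac{\mathbb ER_T}\Delta\ge T\Big(1-(1-1/C)^C-\frac{10}{9C}\Big)-\frac{50\,\mathbb EQ}{CN}.$$
The bracket equals $7/36$ for $C=2$, and is at least $1-e^{-1}-10/27$ for $C\ge3$. Both values exceed $1/6$. ∎
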